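\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\textbf{\large A self-preconditioned inertial primal-dual algorithm\\ that competes with the best diagonal step sizes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract} We consider the minimization of a convex function $f(x)+g(x)+h(Dx)$, where $f$ is smooth and $g,h$ are separable. The usual diagonal preconditioners for primal-dual splitting are computed from the matrix $A$ of the magnitudes of the entries of $D$. We show that, with or without inertia, every such rule can lose a factor of order $\sqrt n$ in dimension $n$, because good step sizes depend on the unknown solution $x^*$. We then design an inertial primal-dual algorithm that finds its own preconditioner, by a Krasnosel'skii-Mann iteration on the magnitudes of its iterates. Let $1\le p\le\infty$, and let $h$ be Lipschitz for the $\ell_p$ norm, or a constraint whose violation is measured in that norm. Given one scalar $R\ge\|A|x^*|\|_p$, the coupling term contributes $\tilde O(R/k)$ to the error after $k$ matrix-vector products. Up to logarithms, this matches or improves the guarantee of all diagonal step sizes admissible for $A$, even those chosen with knowledge of $x^*$. It is also optimal, up to logarithms, among distributed methods. As an application, packing problems with linear or separable concave objective are solved to relative accuracy $\varepsilon$ in $\tilde O(1/\varepsilon)$ deterministic parallel iterations, independently of their width.

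\medskip
\noindent\textbf{MR(2000) Subject Classification} 90C25, 65K05, 90C05

\section{Introduction}

This paper is about the choice of step sizes in primal-dual methods for the problem
\begin{equation}\label{P}
\min_{x\in\mathcal X}\ F(x):=f(x)+g(x)+h(Dx),
\end{equation}
where $D:\mathcal X\to\mathcal Y$ is a linear map between Euclidean spaces, $f$ is smooth and convex, and $g,h$ are convex and separable. Wen, Tang and Peng [1] combine the splitting of Condat [3] with inertia and with one step size per coordinate, following Lorenz and Pock [4]. Their aim is fast convergence for irregular $D$, without tuning and without expensive iterations. Their step sizes adapt the rule of Pock and Chambolle [2],
\begin{equation}\label{PC}
\tau_j^{-1}=\sum_i|D_{ij}|^{2-\gamma},\qquad \sigma_i^{-1}=\sum_j|D_{ij}|^{\gamma},\qquad 0\le\gamma\le2,
\end{equation}
which is also used in large-scale linear programming [5]. Blockwise and learned preconditioners are studied in [6,7].

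Rule \eqref{PC} ensures convergence. We ask how far it is from the best diagonal step sizes for the problem at hand, and whether a method with equally simple operations can do as well as those. Write $A=(|D_{ij}|)$, and let $\tilde O$ hide powers of the logarithms of the dimensions and of the accuracy. Our contributions are as follows.

(I) We give a self-preconditioned inertial primal-dual algorithm (SPIPD). Suppose that $h$ is $M$-Lipschitz for the $\ell_p$ norm and that $f$ is smooth with respect to a diagonal matrix $E$. Then, for every $x$ with $\|A|x|\|_p\le R$,
\begin{equation}\label{intro}
F(\bar x^k)-F(x)\le \frac{8\|x\|_E^2}{k^2}+\tilde O\Big(\frac{MR}{k}\Big).
\end{equation}
An iteration needs one gradient of $f$ and $\tilde O(1)$ matrix-vector products and coordinatewise minimizations. The result holds for all $p\in[1,\infty]$ and covers constraints. It does not depend on the scaling of the variables.

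(II) We compare \eqref{intro} with fixed preconditioning. For diagonal step sizes admissible for $A$, the constant in the classical $O(1/k)$ bound is at least $2M\|A|x|\|_p$. For $p\le2$ this is the infimum, approached by step sizes that depend on $x$. For $p>2$ all fixed step sizes can miss it by a power of the dimension. Moreover, with any admissible step sizes computed from $D$ alone, the scheme of [1] can need order $\sqrt n$ iterations on a problem for which SPIPD needs $O(\log^2n)$.

(III) We apply the method to linear constraints and to distributed optimization. For packing problems we obtain $\tilde O(1/\varepsilon)$ parallel iterations. The best width-independent bound known to us is $\tilde O(1/\varepsilon^2)$, for a linear objective [22]. In a network, no method can improve the term $MR/k$ by more than logarithmic factors.

Section 2 contains notation and two lemmas. Section 3 presents the algorithm, proves the main theorem and describes what is taken from earlier work. Section 4 treats fixed preconditioners. The applications are in Sections 5 and 6, and Section 7 states the limits of the results.

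\section{Preliminaries}

We allow coordinates to be blocks. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ and $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_m$ be products of Euclidean spaces, and put $A_{ij}=\|D_{ij}\|$. We write $|x|=(\|x_j\|)_j\in\mathbb R^n$ and $\|x\|_p=\||x|\|_p$, and similarly on $\mathcal Y$. A point $z=(x,y)$ has $N=n+m$ blocks $z_l$. Products, powers and inequalities of real vectors are entrywise, and $\one$ is a vector of ones. We denote by $\Gamma_0$ the proper lower semicontinuous convex functions and by $\iota_C$ the indicator function of $C$.

\begin{ass}\label{A1}
(1) $g(x)=\sum_jg_j(x_j)$ and $h(y)=\sum_ih_i(y_i)$, with $g_j,h_i\in\Gamma_0$.\\
(2) $f$ is convex and differentiable. For some $e_j\ge0$ and $\|x\|_E^2=\sum_je_j\|x_j\|^2$,
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|x'-x\|_E^2\quad\text{for all }x,x'.$$
(3) $A$ has no zero row and no zero column.
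\end{ass}

Fix $p\in[1,\infty]$, its conjugate exponent $q$, and $M,R>0$.

\begin{ass}\label{A2}
$\dom g$ meets $\{x:\|A|x|\|_p\le R\}$, and $\dom h^*$ meets $\{y:\|y\|_q\le M\}$.
\end{ass}

\begin{defn}
The Lagrangian and the penalized objective are
$$\mathcal L(x,y)=f(x)+g(x)+\langle Dx,y\rangle-h^*(y),\qquad F_M(x)=\sup_{\|y\|_q\le M}\mathcal L(x,y).$$
\end{defn}

If $h$ is $M$-Lipschitz for $\|\cdot\|_p$, then $F_M=F$. If $h=\iota_{\mathcal K}$, then $F_M(x)=f(x)+g(x)+M\dist_p(Dx,\mathcal K)$.

\begin{defn}
Positive step sizes $T=\mathrm{diag}(\tau_j)$ and $\Sigma=\mathrm{diag}(\sigma_i)$ are \emph{admissible} for a matrix $B$ if $\|\Sigma^{1/2}BT^{1/2}\|\le1$.
\end{defn}

Admissibility for $D$ is the usual step size condition, and admissibility for $A$ implies it. A valid rule that sees only the magnitudes of the entries, such as \eqref{PC}, necessarily gives step sizes admissible for $A$.

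\begin{lem}[Schur test]\label{schur}
For positive vectors $a\in\mathbb R^n$ and $c\in\mathbb R^m$, put
\begin{equation}\label{rule}
\tau_j=\frac{a_j}{(A^\top c)_j},\qquad\sigma_i=\frac{c_i}{(Aa)_i}.
\end{equation}
Then $|\langle Du,v\rangle|\le\langle A|u|,|v|\rangle\le\|u\|_{T^{-1}}\|v\|_{\Sigma^{-1}}$ for all $u,v$. In particular, $(T,\Sigma)$ is admissible for $A$.
\end{lem}

\begin{proof}
Apply the Cauchy-Schwarz inequality to
$$\sum_{i,j}\big(A_{ij}c_i/a_j\big)^{1/2}\|u_j\|\cdot\big(A_{ij}a_j/c_i\big)^{1/2}\|v_i\|.\qedhere$$
\end{proof}

Throughout the paper,
$$\kappa=5+5\log N,\qquad r=\frac{\kappa}{\kappa-1}\in\Big(1,\frac54\Big],\qquad \chi(v)=1+(N\|v\|)^r,$$
where $v$ belongs to any one block. Note that $\kappa=r/(r-1)$.

\begin{lem}\label{chi}
Let $H\in\Gamma_0$ be a function of one block with bounded domain. For $w>0$, let $\hat v(w)$ be the minimizer of $H+w\chi$.\\
(i) For $\beta\ge1$, $\chi$ is strongly convex with modulus $N^2/(\kappa\beta)$ on $\{\chi\le\beta\}$.\\
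(ii) If $c\ge1$ and $w'\ge w/c$, then $\chi(\hat v(w'))\le c^\kappa\chi(\hat v(w))$.\\
(iii) If $\hat v=\hat v(w)$, $\zeta=\chi(\hat v)$ and $\beta\ge\chi(v)$, then
$$H(v)+w\beta-H(\hat v)-w\zeta\ge\frac{w(\beta-\zeta)^2}{2\kappa\max\{\beta,\zeta\}}.$$
\end{lem}

\begin{proof}
(i) The function $\chi$ is $C^1$, and away from $0$ its Hessian is at least $r(r-1)N^2(N\|v\|)^{r-2}I$. We have $r(r-1)\ge1/\kappa$, and $(N\|v\|)^{2-r}\le\beta$ on the given set.

(ii) Let $v=\hat v(w)$, $v'=\hat v(w')$, $a=N\|v\|$ and $a'=N\|v'\|$. We have $-w\nabla\chi(v)\in\partial H(v)$, and likewise at $v'$. Monotonicity of $\partial H$ and the Cauchy-Schwarz inequality give
$$0\ge\langle w'\nabla\chi(v')-w\nabla\chi(v),v'-v\rangle\ge r\big(w'(a')^{r-1}-wa^{r-1}\big)(a'-a).$$
So either $a'\le a$ or $(a')^{r-1}\le ca^{r-1}$. In both cases $(a')^r\le c^\kappa a^r$.

(iii) Let $a=(\beta-1)^{1/r}\ge N\|v\|$, $\hat a=N\|\hat v\|$ and $\mu=\max\{a,\hat a\}$. The subgradient inequality gives $H(v)-H(\hat v)\ge-wr\hat a^{r-1}(a-\hat a)$, which settles the case $\mu=0$. For $\mu>0$, the left side of the claim is at least
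$$w\big[a^r-\hat a^r-r\hat a^{r-1}(a-\hat a)\big]\ge\tfrac12wr(r-1)\mu^{r-2}(a-\hat a)^2.$$
Now use $|\beta-\zeta|\le r\mu^{r-1}|a-\hat a|$ and $\mu^r\le\max\{\beta,\zeta\}$.
\end{proof}

\section{A self-preconditioned inertial primal-dual algorithm}

\subsection{Derivation of the algorithm}

Rule \eqref{PC} with $\gamma=1$ is \eqref{rule} with $a=\one$ and $c=\one$. Section 4 shows that one would rather take $a=|x^*|$. This suggests evaluating \eqref{rule} at the magnitudes of the current iterates. The resulting metric can rise and fall by large factors, so arguments that require summable changes of the metric do not apply. Sherman [9] showed how to use a moving metric when it comes from one convex function of $(x,y)$. We therefore need such a function, and a fast way to minimize it.

Let $1<p<\infty$. Substitute $x_j=Rx_j'/\|A_{\cdot j}\|_p$ and $y=My'$, and divide $\mathcal L$ by $MR$. Dropping the primes, we may assume that
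\begin{equation}\label{norm}
M=R=1,\qquad\|A_{\cdot j}\|_p=1\quad\text{for all }j.
\end{equation}
The algorithm runs in these variables, and its output is scaled back. Under \eqref{norm}, every $(x,y)$ with $\|A|x|\|_p\le1$ and $\|y\|_q\le1$ lies in $\mathcal B=\{z:\|z_l\|\le1\text{ for all }l\}$. Put
$$d=2\max\{p,q\},\qquad\nu=d\kappa,\qquad\theta=\frac1{4N},\qquad\Lambda=1152\,d.$$

For a vector of magnitudes $b=(b^x,b^y)\in(0,\infty)^{n+m}$, define
\begin{equation}\label{Omega}
s=\theta A(b^x)^r,\qquad t=\theta(b^y)^r,\qquad
\Omega(b)=\sum_{i=1}^m\Big[s_it_i+\kappa^2\Big(\frac{s_i^p}p+\frac{t_i^q}q\Big)\Big].
\end{equation}
The diagonal weights are $w(b)=\nabla\Omega(b)$. With $\tilde t=t+\kappa^2s^{p-1}$ and $\tilde s=s+\kappa^2t^{q-1}$, they are
\begin{equation}\label{w}
w^x=r\theta\,(b^x)^{r-1}A^\top\tilde t,\qquad w^y=r\theta\,(b^y)^{r-1}\tilde s.
\end{equation}
Our regularizer is
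$$\phi(z)=\Omega(\psi(z)),\qquad\psi(z)=(\chi(z_l))_{l=1}^N.$$
It is not separable. The following routine minimizes $H+\phi$, for separable $H$, by separable steps.

\begin{alg}[Krasnosel'skii-Mann preconditioning, $\mathrm{KMP}(H,k)$]\mbox{}\\
Input: an integer $k\ge1$ and a separable $H\in\Gamma_0$ with $\dom H\subset\mathcal B$. Write
\begin{equation}\label{Z}
Z(b)=\arg\min_z\ \big\{H(z)+\langle w(b),\psi(z)\rangle\big\}.
\end{equation}
Initialization: $\lambda=1/(8\nu^2)$, $b=(1+N^r)\one$, $z=Z(b)$.\\
Iterations: repeat $\lceil16\nu^2(\nu+\log k)\rceil$ times
$$\left\{\begin{array}{l}
\hat z\leftarrow Z(b),\\
(z,b)\leftarrow(1-\lambda)(z,b)+\lambda(\hat z,\psi(\hat z)).
\end{array}\right.$$
Return $z$.
\end{alg}

We call one evaluation of $Z$ a \emph{sweep}. It consists of one product with $A$, one with $A^\top$, and one independent minimization in each block, which we assume to be exact. A nonzero block of the result satisfies $\hat z_l=\prox_{\tau H_l}(0)$ with $\tau^{-1}=rN^rw_l\|\hat z_l\|^{r-2}$. It is thus an ordinary proximal step whose step size solves a scalar equation. For linear programs it has a closed form.

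Let $G(z)=g(x)+h^*(y)$, with the convention $0\cdot G=0$.

\begin{alg}[SPIPD]\mbox{}\\
Initialization: $S^0=0$, $\bar x^0=0$.\\
Iterations ($k\ge1$):
$$\left\{\begin{array}{l}
H_k(z)=\langle S^{k-1},z\rangle+\frac{k(k-1)}2G(z)+4\|x\|_E^2+\iota_{\mathcal B}(z),\\[3pt]
z^k=(x^k,y^k)=\mathrm{KMP}\big(H_k/(k\Lambda),\,k\big),\\[3pt]
\xi^k=\bar x^{k-1}+\frac2{k+1}(x^k-\bar x^{k-1}),\\[3pt]
V_k(z)=(\nabla f(\xi^k)+D^*y,\,-Dx),\\[3pt]
\tilde z^k=(\tilde x^k,\tilde y^k)=\mathrm{KMP}\big((H_k+2k\langle V_k(z^k),\cdot\rangle+2kG)/(k\Lambda),\,k\big),\\[3pt]
S^k=S^{k-1}+kV_k(\tilde z^k),\\[3pt]
\bar x^k=\bar x^{k-1}+\frac2{k+1}(\tilde x^k-\bar x^{k-1}).
\end{array}\right.$$
\end{alg}

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, with $1<p<\infty$. For every $k\ge1$ and every $x\in\dom F$ with $\|A|x|\|_p\le R$, SPIPD satisfies
$$F_M(\bar x^k)-F(x)\le\frac{8\|x\|_E^2}{k(k+1)}+\frac{2400\,d\kappa^2MR}{k}.$$
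Iteration $k$ uses one gradient of $f$, two products with each of $D$ and $D^*$, and $O(\nu^2(\nu+\log k))$ sweeps.
\end{thm}

\begin{thm}\label{allp}
Let Assumptions \ref{A1} and \ref{A2} hold, with $1\le p\le\infty$. Put $\bar p=2+\log m$. Run SPIPD with the parameters $eM$ and $eR$, and with the point of $[\bar p/(\bar p-1),\bar p]$ nearest to $p$ as exponent. For every $x\in\dom F$ with $\|A|x|\|_p\le R$,
$$F_M(\bar x^k)-F(x)\le\frac{8\|x\|_E^2}{k(k+1)}+\frac{CMR\log^3N}{k},$$
where $C$ is an absolute constant. For $0<\varepsilon\le1$, the last term is at most $\varepsilon MR$ after $O(\varepsilon^{-1}\log^9(N/\varepsilon))$ sweeps in total.
\end{thm}

\subsection{Proofs of convergence}

We work under \eqref{norm}. For $u\in\mathcal X\times\mathcal Y$ or $u\in\mathbb R^N$, put
$$\|u\|_b^2=\sum_{l=1}^N\frac{w_l(b)}{b_l}\|u_l\|^2.$$
Let $\omega$ be the skew form $\omega(z,z')=\langle Dx,y'\rangle-\langle Dx',y\rangle$.

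\begin{lem}\label{Om}
(i) $\Omega$ is convex.\\
(ii) $\Omega$ and all $w_l$ are positive and nondecreasing in every variable. For $c\ge1$ we have $\Omega(cb)\le c^d\Omega(b)$ and $w(cb)\le c^dw(b)$. Moreover,
$$\langle w(b),b\rangle\le d\,\Omega(b),\qquad\langle u,\nabla^2\Omega(b)u\rangle\le d\|u\|_b^2.$$
(iii) If $b\ge\one$, then $|\omega(z,z')|\le\frac{8N^2}\kappa(\|z\|_b^2+\|z'\|_b^2)$.\\
(iv) If $\|A|x|\|_p\le1$ and $\|y\|_q\le1$, then $\phi(x,y)\le1+\kappa^2$.
\end{lem}

\begin{proof}
(i) By Young's inequality,
\begin{equation}\label{young}
\tilde s_i\tilde t_i\ge\kappa^2(s_i^p+t_i^q)\ge\kappa^2s_it_i.
\end{equation}
Let $b$ move along a line, and denote derivatives by dots. The Cauchy-Schwarz inequality gives $\dot s_i^2\le\kappa s_i\ddot s_i$ and $\dot t_i^2\le\kappa t_i\ddot t_i$. The second derivative of the $i$-th term of $\Omega$ is at least
$$2\dot s_i\dot t_i+\tilde t_i\ddot s_i+\tilde s_i\ddot t_i
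\ge2\dot s_i\dot t_i+2\big(\kappa^2s_it_i\ddot s_i\ddot t_i\big)^{1/2}\ge0.$$

(ii) By \eqref{Omega} and \eqref{w}, each of $\Omega$ and $w_l$ is a sum of positive nondecreasing functions that are homogeneous of degrees in $[0,d]$. This gives the first assertions. Euler's identity gives $\langle w,b\rangle\le d\,\Omega$ and $\nabla^2\Omega(b)b\le dw$. The Hessian has nonnegative entries, so the last assertion follows from $2u_ju_l\le u_j^2b_l/b_j+u_l^2b_j/b_l$.

(iii) Apply Lemma \ref{schur} with $a=\theta(b^x)^r$ and $c=\tilde t$. Since $b\ge\one$, \eqref{w} and \eqref{young} give
$$\frac{(A^\top\tilde t)_j}{a_j}\le\frac{w^x_j}{\theta^2b^x_j},\qquad
\frac{s_i}{\tilde t_i}\le\frac{\tilde s_i}{\kappa^2t_i}\le\frac{w_i^y}{\kappa^2\theta^2b_i^y}.$$
Hence $|\langle Du,v\rangle|\le\frac{16N^2}\kappa\|(u,0)\|_b\|(0,v)\|_b$. Apply this to both terms of $\omega$.

(iv) We have $(r^2-1)\log N\le9/20$ and $2^{1/4}e^{9/20}<2$. For $\|v\|\le1$ it follows that
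$$\chi(v)^r\le2^{r-1}\big(1+(N\|v\|)^{r^2}\big)\le2(1+N\|v\|).$$
Thus $\theta\psi(z)^r\le\frac12(|z|+\one/N)$. At $b=\psi(z)$, \eqref{norm} gives $\|s\|_p\le\frac12(1+n/N)\le1$ and $\|t\|_q\le\frac12(1+m/N)\le1$. H\"older's inequality finishes the proof.
\end{proof}

The next lemma says that a multiple of $\phi$ is area-convex in the sense of [9].

\begin{lem}\label{area}
Let $z^1,z^2,z^3$ have centroid $o$, and put $\mathcal J=\frac13\sum_a\phi(z^a)-\phi(o)$. Then
$$|\omega(z^3-z^2,z^2-z^1)|\le\tfrac32\Lambda\mathcal J.$$
\end{lem}

\begin{proof}
Put $\delta^a=z^a-o$, $b=\frac13\sum_a\psi(z^a)\ge\one$ and $\Delta=\sum_a\|\delta^a\|_b^2$. Since $\sum_a\delta^a=0$, Lemma \ref{Om}(iii) gives
$$|\omega(z^3-z^2,z^2-z^1)|=3|\omega(\delta^1,\delta^2)|\le\frac{24N^2}\kappa\Delta.$$
We have $\chi(z_l^a)\le3b_l$, so Lemma \ref{chi}(i) gives
$$b_l-\chi(o_l)\ge\frac{N^2}{18\kappa b_l}\sum_a\|\delta_l^a\|^2.$$
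Let $b'=b-\frac1{2d}(b-\psi(o))$. Then $b'\ge\psi(o)$ and $b'\ge(1-\frac1{2d})b$. By Lemma \ref{Om}(ii), $w(b')\ge\frac12w(b)$. Since $\Omega$ is convex and nondecreasing,
$$\mathcal J\ge\Omega(b)-\Omega(b')\ge\langle w(b'),b-b'\rangle\ge\frac1{4d}\langle w(b),b-\psi(o)\rangle\ge\frac{N^2}{72d\kappa}\Delta.$$
Finally, $24\cdot72\,d=\frac32\Lambda$.
\end{proof}

We now show that $\phi$ can be minimized at a rate that does not depend on $H$ or on the entries of $D$. Averaging lets a magnitude rise quickly but fall only slowly. As a result, no block of $Z(b)$ ever becomes much larger than the magnitude used to precondition it.

\begin{lem}\label{inner}
The output $z$ of $\mathrm{KMP}(H,k)$ satisfies
$$H(z)+\phi(z)\le\min(H+\phi)+\Omega(\one)/k.$$
\end{lem}

\begin{proof}
Write $w=w(b)$, $\hat z=Z(b)$ and $\zeta=\psi(\hat z)$. A superscript $+$ denotes the next iteration. We first show that at every iteration
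\begin{equation}\label{inv}
\psi(z)\le b\qquad\text{and}\qquad\zeta\le2\nu b.
\end{equation}
Both inequalities hold initially, because $\dom H\subset\mathcal B$. The first is preserved by the convexity of $\chi$. For the second, $b^+\ge(1-\lambda)b$ implies $w^+\ge(1-\lambda)^dw$. Lemma \ref{chi}(ii) then gives
$$\zeta^+\le(1-\lambda)^{-\nu}\zeta\le\frac{\zeta}{1-\nu\lambda}\le(1-\lambda+2\nu\lambda)\zeta\le2\nu\big((1-\lambda)b+\lambda\zeta\big)=2\nu b^+.$$
The third inequality is equivalent to $\nu(2\nu-1)\lambda\le\nu-1$, which holds since $\nu\ge20$. This proves \eqref{inv}.

Next, put
$$\mathcal E=H(z)+\Omega(b)-\min(H+\phi),\qquad\mathcal G=H(z)-H(\hat z)+\langle w,b-\zeta\rangle.$$
By the convexity of $\Omega$ and the definition of $\hat z$,
$$\min(H+\phi)\ge H(\hat z)+\Omega(b)+\langle w,\zeta-b\rangle,$$
so $\mathcal E\le\mathcal G$. Summing Lemma \ref{chi}(iii) over the blocks and using \eqref{inv}, we also get
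$$\|\zeta-b\|_b^2\le4\kappa\nu\,\mathcal G.$$
Every $b'$ on the segment $[b,b^+]$ satisfies $(1-\lambda)b\le b'\le(1+2\nu\lambda)b$. Since $(1+2\nu\lambda)^d/(1-\lambda)\le2$, we have $\|\cdot\|_{b'}^2\le2\|\cdot\|_b^2$. The convexity of $H$, Taylor's formula and Lemma \ref{Om}(ii) now give
$$\mathcal E^+\le\mathcal E-\lambda\mathcal G+d\lambda^2\|\zeta-b\|_b^2\le\mathcal E-\frac\lambda2\mathcal G\le\Big(1-\frac1{16\nu^2}\Big)\mathcal E.$$

Initially $z=\hat z$ and $\log(1+N^r)\le\kappa/4$. Therefore the initial error satisfies
$$\mathcal E\le\mathcal G\le\langle w,b\rangle\le d(1+N^r)^d\,\Omega(\one)\le e^\nu\Omega(\one).$$
After the prescribed number of iterations, $\mathcal E\le\Omega(\one)/k$. By \eqref{inv}, $\phi(z)\le\Omega(b)$, and the claim follows.
\end{proof}

With Lemmas \ref{area} and \ref{inner} we can prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
For $u=(x,y)$ define
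\begin{align*}
Q_k(u)&=\langle V_k(\tilde z^k),u-\tilde z^k\rangle+G(u)-G(\tilde z^k),\\
P_k(u)&=\sum_{i<k}iQ_i(u)+4\|x\|_E^2+\iota_{\mathcal B}(u)+k\Lambda\phi(u),
\end{align*}
and let $P_k^*=\min P_k$. The function $P_k$ differs from $H_k+k\Lambda\phi$ by a constant. Put $\epsilon=\Lambda\Omega(\one)$. By Lemma \ref{inner}, $z^k$ minimizes $P_k$ up to $\epsilon$, and $\tilde z^k$ minimizes $P_k+2k\langle V_k(z^k),\cdot\rangle+2kG$ up to $\epsilon$.

Fix $u\in\mathcal B\cap\dom G$. The property of $\tilde z^k$ reads
$$k\big[\langle V_k(z^k),u-\tilde z^k\rangle+G(u)-G(\tilde z^k)\big]\ge\tfrac12\big(P_k(\tilde z^k)-P_k(u)-\epsilon\big).$$
Also $\langle V_k(\tilde z^k)-V_k(z^k),u-\tilde z^k\rangle=\omega(u-\tilde z^k,\tilde z^k-z^k)$. Applying Lemma \ref{area} to $z^k,\tilde z^k,u$, we obtain
\begin{equation}\label{s1}
P_k(u)+kQ_k(u)\ge\tfrac12\big(P_k(\tilde z^k)+P_k(u)-\epsilon\big)-\tfrac32k\Lambda\mathcal J.
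\end{equation}
Comparing $P_k$ at these three points with its value at their centroid gives
$$\tfrac13\big(P_k(z^k)+P_k(\tilde z^k)+P_k(u)\big)\ge P_k^*+k\Lambda\mathcal J+\tfrac23\|\tilde x^k-x^k\|_E^2.$$
Since $P_k(z^k)\le P_k^*+\epsilon$, inequality \eqref{s1} yields
$$P_k(u)+kQ_k(u)\ge P_k^*-\epsilon+\|\tilde x^k-x^k\|_E^2.$$
Now $P_{k+1}=P_k+kQ_k+\Lambda\phi$, $\Lambda\phi\ge\epsilon$ and $P_1^*\ge0$. By induction,
\begin{equation}\label{s2}
P_{k+1}(u)\ge P_{k+1}^*\ge\sum_{i\le k}\|\tilde x^i-x^i\|_E^2.
\end{equation}

Let $l_i=f(\xi^i)+\langle\nabla f(\xi^i),\cdot-\xi^i\rangle\le f$ and $a_i=i(i+1)/2$. We have $\bar x^i-\xi^i=\frac2{i+1}(\tilde x^i-x^i)$ and $a_i\bar x^i=a_{i-1}\bar x^{i-1}+i\tilde x^i$. Assumption \ref{A1}(2) therefore gives
\begin{equation}\label{s3}
a_if(\bar x^i)\le a_{i-1}f(\bar x^{i-1})+i\,l_i(\tilde x^i)+\|\tilde x^i-x^i\|_E^2.
\end{equation}
Since $l_i(x)\le f(x)$ and $\langle Dx,\tilde y^i\rangle-h^*(\tilde y^i)\le h(Dx)$,
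$$-Q_i(u)\ge l_i(\tilde x^i)+g(\tilde x^i)+\langle D\tilde x^i,y\rangle-h^*(y)-F(x).$$
Multiply by $i$ and sum over $i\le k$. Using \eqref{s3}, the convexity of $g$, and then \eqref{s2}, we find
\begin{align*}
a_k\big[\mathcal L(\bar x^k,y)-F(x)\big]&\le-\sum_{i\le k}iQ_i(u)+\sum_{i\le k}\|\tilde x^i-x^i\|_E^2\\
&\le4\|x\|_E^2+(k+1)\Lambda\phi(u).
\end{align*}
Take $x$ as in the theorem, and take the supremum over $y\in\dom h^*$ with $\|y\|_q\le1$. By Lemma \ref{Om}(iv), $2\Lambda\phi(u)\le2\Lambda(1+\kappa^2)\le2400\,d\kappa^2$. Dividing by $a_k$ and undoing \eqref{norm} proves the bound. The operation count is read off from the two algorithms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{allp}]
Let $p'$ be the exponent used and $q'$ its conjugate. Then $|1/p-1/p'|=|1/q-1/q'|\le1/\bar p$. So the corresponding norms on $\mathbb R^m$ differ by a factor at most $m^{1/\bar p}\le e$. Hence $\|A|x|\|_{p'}\le eR$, and $\|y\|_q\le M$ implies $\|y\|_{q'}\le eM$. Apply Theorem \ref{main}, with $d\le2\bar p$ and $\nu=O(\log^2N)$.
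\end{proof}

\subsection{Connections to other algorithms}

The closest earlier result is due to Sherman [9]. He introduced area convexity and obtained the rate $\tilde O(1/k)$ for bilinear problems on a box and a simplex; see also [11]. Our outer iteration, including the argument leading to \eqref{s2}, adapts his version of Nesterov's dual extrapolation [12]. The inertial treatment of $f$ is standard [13].

Boob, Sawlani and Wang [10] used a regularizer with products of primal and dual variables for packing and covering, and obtained a bound proportional to the width. Convexifying a mixed term by two conjugate powers, as in \eqref{Omega}, resembles the Bellman function of Nazarov and Treil [15]. Algorithm 1 is a generalized conditional gradient method [16]. Linearly convergent damped responses occur in market dynamics [17], and a one-sided condition like \eqref{inv} is used to compute Lewis weights in [18].

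What is new here is that the primal geometry is the norm $\|A|x|\|_p$ itself, whose unit ball is not a simple set. Lemma \ref{area} provides a regularizer for this geometry, and Lemma \ref{inner} makes it usable.

For example, let $p=\infty$ and let the blocks be scalar. The method of [9] has the constant $\|D\|_{\infty\to\infty}\|x\|_\infty$. Mirror prox [14] has the constant $\|D\|_{1\to\infty}\|x\|_1$ or $\|D\|_{2\to\infty}\|x\|_2$. For every norm $\|\cdot\|_X$ invariant under changes of sign,
$$\|A|x|\|_\infty\le\|D\|_{X\to\infty}\|x\|_X.$$
Up to logarithms, Theorem \ref{allp} therefore contains all these bounds, under all rescalings of the columns. For $p=1$ our rate is essentially that of [9] with the two players exchanged. For $p=2$, randomized coordinate methods [19] are also insensitive to column scaling, but they update the coordinates sequentially.

\section{Fixed diagonal preconditioning}

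In this section $f=0$.

\subsection{The best step sizes in hindsight}

Let $(T,\Sigma)$ be admissible for $D$, and start the primal-dual method of [2] at the origin. By [8, Theorem 1] and a change of variables, its averages satisfy
$$\mathcal L(\bar x^k,y)-\mathcal L(x,\bar y^k)\le\frac{\|x\|_{T^{-1}}^2+\|y\|_{\Sigma^{-1}}^2}{k}.$$
Hence $F_M(\bar x^k)-F(x)\le C_{T,\Sigma}(x)/k$, where
$$C_{T,\Sigma}(x)=\|x\|_{T^{-1}}^2+\max_{\|y\|_q\le M}\|y\|_{\Sigma^{-1}}^2.$$

\begin{thm}\label{best}
Let $C^*(x)$ be the infimum of $C_{T,\Sigma}(x)$ over all pairs admissible for $A$. Then
$$C^*(x)\ge2M\|A|x|\|_p,$$
with equality if $p\le2$. If $p>2$, the ratio of the two sides can be at least $n^{1/2-1/p}$.
\end{thm}

\begin{proof}
Admissibility gives $\|x\|_{T^{-1}}^2+\|y\|_{\Sigma^{-1}}^2\ge2\langle A|x|,|y|\rangle$. Maximizing over $y$ proves the inequality.

Let $p\le2$. Take a positive vector $a\ge|x|$, put $s=Aa$ and $c=M(s/\|s\|_p)^{p-1}$, and use \eqref{rule}. Then $\|x\|_{T^{-1}}^2\le\langle c,s\rangle=M\|s\|_p$. Since $2/q+(2-p)/p=1$, H\"older's inequality gives, for $\|y\|_q\le M$,
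$$\|y\|_{\Sigma^{-1}}^2=\frac{\|s\|_p^{p-1}}M\sum_is_i^{2-p}\|y_i\|^2\le M\|s\|_p.$$
Let $a$ decrease to $|x|$.

For $p>2$, take $D=I_n$ and $x=\one$, so that $\|A|x|\|_p=n^{1/p}$. Admissibility means $\sigma_j\tau_j\le1$ for all $j$. With $\tau=\max_j\tau_j$, we get $C_{T,\Sigma}(x)\ge n/\tau+M^2\tau\ge2M\sqrt n$.
\end{proof}

Thus, when $R$ is within a constant factor of $\|A|x^*|\|_p$, SPIPD has error $\tilde O(C^*(x^*)/k)$. The tuning of $n+m$ step sizes is reduced to the estimation of one scalar, for which one can try powers of two.

\begin{rmk}\label{signs}
With scalar blocks, the comparison extends to all pairs admissible for $D$ in the following cases.

(a) Sign changes of rows and columns turn $D$ into $A$. Then the two notions of admissibility coincide. This covers nonnegative matrices and discrete gradients on rectangular grids.

(b) $p=\infty$. For each row $i$, change the signs of $x$ so that $(Dx)_i=(A|x|)_i$, and take $y$ supported on that row. This leaves $C_{T,\Sigma}(x)$ unchanged and gives the same lower bound.

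(c) Every row, or every column, has at most $\ell$ nonzero entries. Then the lower bound loses a factor at most $\sqrt\ell$. Indeed, if the rows of $B$ are $\ell$-sparse, then $\||B|u\|^2\le\ell\sum_{i,j}B_{ij}^2u_j^2\le\ell\|B\|^2\|u\|^2$. Apply this to $\Sigma^{1/2}DT^{1/2}$ or to its transpose.
\end{rmk}

\subsection{Step sizes computed from the matrix}

Theorem \ref{best} compares guarantees. The next result concerns the iterates themselves. For $f=0$, the preconditioned inertial scheme of [1, Algorithm 3] is
\begin{equation}\label{old}
\left\{\begin{array}{l}
(\xi^k,\eta^k)=z^k+\alpha_k(z^k-z^{k-1}),\\
\tilde y^{k+1}=\prox_{\Sigma h^*}(\eta^k+\Sigma D\xi^k),\\
\tilde x^{k+1}=\prox_{Tg}\big(\xi^k-TD^*(2\tilde y^{k+1}-\eta^k)\big),\\
z^{k+1}=\rho_k\tilde z^{k+1}+(1-\rho_k)z^k,
\end{array}\right.
\end{equation}
with $0\le\alpha_k\le\alpha<1$ and $0\le\rho_k\le1$. We start it at $z^0=z^1=0$.

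\begin{thm}\label{slow}
Let $D=(1,\dots,1)\in\mathbb R^{1\times n}$ and $h=\iota_{\{1\}}$. For every admissible $(T,\Sigma)$, there is a separable indicator function $g$ such that \eqref{P} has a solution with $A|x^*|=1$, while \eqref{old} satisfies
$$Dx^{k+1}\le\tfrac12\qquad\text{for }1\le k\le(1-\alpha)\sqrt n/4.$$
On the same problem, SPIPD with $p=2$ and $M=R=1$ gives $|D\bar x^k-1|=O(\log^2(n+1)/k)$.
\end{thm}

\begin{proof}
Admissibility reads $\sigma\sum_j\tau_j\le1$. So some $j$ has $\mu:=\sqrt{\sigma\tau_j}\le n^{-1/2}$. Let $g$ be the indicator function of the $j$-th coordinate axis. The solution is the $j$-th unit vector, and the assertion about SPIPD follows from Theorem \ref{main}.

For the assertion about \eqref{old} we may assume $n\ge16$. Only the $j$-th primal coordinate moves. After multiplying the dual variables by $\sqrt{\tau_j/\sigma}$, the two proximal steps become
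$$\tilde y^{k+1}=\eta^k+\mu(\xi^k_j-1),\qquad\tilde x_j^{k+1}=\xi_j^k-\mu(2\tilde y^{k+1}-\eta^k).$$
Put $\Delta=2\mu/(1-\alpha)$, so that $k\Delta\le\frac12$ in the stated range. Suppose that $\|z^i-z^{i-1}\|_\infty\le\Delta$ for all $i\le k$. Then $\|z^k\|_\infty\le(k-1)\Delta$ and $\|(\xi^k,\eta^k)\|_\infty\le\frac12$. Since $\mu\le\frac14$, each proximal step has length at most $2\mu$. Hence $\|z^{k+1}-z^k\|_\infty\le\alpha\Delta+2\mu=\Delta$. By induction, $|x_j^{k+1}|\le k\Delta\le\frac12$.
\end{proof}

\section{Application to linear constraints}

\subsection{Problem setting}

We consider two problems. The first is
\begin{equation}\label{feas}
\text{find }x\in\mathcal C\text{ such that }Dx\in\mathcal K,
\end{equation}
where $\mathcal C$ and $\mathcal K$ are products of closed convex subsets of the blocks. It includes linear equations and inequalities with coefficients of any sign.

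The second is the packing, or resource allocation, problem
\begin{equation}\label{pack}
U^*=\max\Big\{U(x):=\sum_jU_j(x_j)\ :\ x\ge0,\ Dx\le\one\Big\}.
\end{equation}
Here $D$ is a nonnegative matrix without zero rows or columns. Each $U_j$ is continuous, concave and nondecreasing on $[0,\infty)$, with $U_j(0)=0$, and we assume $U^*>0$.

A method for \eqref{pack} is called width-independent if its iteration count depends at most polylogarithmically on the size and the entries of $D$. For linear $U$, such parallel methods were given with $\tilde O(\varepsilon^{-4})$ iterations in [20], $\tilde O(\varepsilon^{-3})$ in [21] and $\tilde O(\varepsilon^{-2})$ in [22]. The dependence $\varepsilon^{-1}$ was reached by a sequential randomized method in [23], and with a factor of the width in [10].

\subsection{Instantiating the SPIPD}

\begin{thm}\label{appl}
Let $0<\varepsilon<1$.\\
(i) Let $1\le p\le\infty$, and suppose that \eqref{feas} has a solution with $\|A|x^*|\|_p\le R$. Then $O(\varepsilon^{-1}\log^9(N/\varepsilon))$ sweeps give $\bar x\in\mathcal C$ with $\dist_p(D\bar x,\mathcal K)\le\varepsilon R$.\\
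(ii) A feasible point of \eqref{pack} with value at least $(1-\varepsilon)U^*$ is obtained from $1+\lceil\log_2n\rceil$ parallel runs, each of $O(\varepsilon^{-1}\log^9(N/\varepsilon))$ sweeps.
\end{thm}

\begin{proof}
(i) Apply Theorem \ref{allp} with $f=0$, $g=\iota_{\mathcal C}$, $h=\iota_{\mathcal K}$ and $M=1$.

(ii) Let $U_0=\max_jU_j(1/\max_iD_{ij})$. Then $U_0\le U^*\le nU_0$. So one of the values $M=2^iU_0$, $0\le i\le\lceil\log_2n\rceil$, lies in $[U^*,2U^*]$. For each of these values apply Theorem \ref{allp} with accuracy $\varepsilon/2$ and
$$f=0,\qquad g=-U+\iota_{\{x\ge0\}},\qquad h=\iota_{\{y\le\one\}},\qquad p=\infty,\qquad R=1.$$
The choice $R=1$ is valid because every feasible $x$ has $A|x|=Dx\le\one$.

Let $v=\|(D\bar x-\one)_+\|_\infty$. In each run, $\bar x/(1+v)$ is feasible, and we return the best of these points. In the run with $U^*\le M\le2U^*$,
$$-U(\bar x)+Mv\le-U^*+\varepsilon U^*.$$
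By concavity and $U(0)=0$,
$$U\Big(\frac{\bar x}{1+v}\Big)\ge\frac{U(\bar x)}{1+v}\ge\frac{1-\varepsilon+v}{1+v}\,U^*\ge(1-\varepsilon)U^*.\qedhere$$
\end{proof}

\begin{rmk}
For linear $U$, each block of \eqref{Z} minimizes a function $\beta v+c|v|^r$ over an interval, which takes one power and one truncation. Count arithmetic operations and powers at unit cost. Then packing linear programs are solved deterministically in depth $\tilde O(1/\varepsilon)$ and work $\tilde O(\mathrm{nnz}(D)/\varepsilon)$, where $\mathrm{nnz}(D)$ is the number of nonzero entries. By (i), the same bounds hold for solving a consistent system $Dx=c$, $x\ge0$, with $D\ge0$ and $c>0$, to relative error $\varepsilon$ in every equation.
\end{rmk}

\section{Distributed optimization}

Let $f=0$. We attach one agent to each column $j$, which holds $g_j$ and outputs $x_j$. We attach one agent to each row $i$, which holds $h_i$. Column $j$ and row $i$ are neighbors if $D_{ij}\ne0$, and both know this entry. In one round, every agent may send a message to each neighbor.

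A sweep takes two rounds, one for $A(b^x)^r$ and one for $A^\top\tilde t$. The products with $D$ and $D^*$ take one round each, and the normalization \eqref{norm} is local. The agents only have to share $n,m,p,M$ and $R$. By Theorem \ref{allp}, SPIPD reaches the error $\varepsilon MR$ in $\tilde O(1/\varepsilon)$ rounds on every network. The next theorem shows that this is optimal up to logarithms.

\begin{thm}
For every $p\in[1,\infty]$, $M>0$ and $k\ge1$, there are a number $R$ and two problems with the same $(k+1)\times(k+1)$ matrix $D$ that have the following properties. Each has a solution with $\|A|x^*|\|_p\le R$. For every method that uses $k$ rounds, randomized or not, the output $\hat x$ on one of the two problems satisfies
$$\mathbb E\,F_M(\hat x)-F(x^*)\ge\frac{MR}{2(k+1)}.$$
\end{thm}

\begin{proof}
Let $n=k+1$, $(Dx)_1=x_1$ and $(Dx)_j=x_j-x_{j-1}$ for $j\ge2$. Let $g=0$, and let $h$ be the indicator function of the point $c=(\pm1,0,\dots,0)$. Then $x^*=\pm\one$, and we can take $R=2n^{1/p}$.

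Only row $1$ knows the sign, and its distance to column $n$ is $2n-1>k$. So the law of $\hat x_n$ does not depend on the sign. The entries of $D\hat x-c$ add up to $\hat x_n\mp1$. Hence
$$F_M(\hat x)=M\|D\hat x-c\|_p\ge Mn^{1/p-1}|\hat x_n\mp1|.$$
The average of $|\hat x_n-1|$ and $|\hat x_n+1|$ is at least $1$, and $F(x^*)=0$.
\end{proof}

\section{Conclusion}

Diagonal step sizes computed from the matrix alone can be far from the best ones, and inertia does not repair the loss. Evaluating the same kind of rule at averaged magnitudes of the iterates does repair it, up to logarithms. The resulting method uses only matrix-vector products and blockwise steps, and its rate is governed by $\|A|x^*|\|_p$.

Two limits remain. First, our constants and logarithmic factors are large, and we make no claim about practical performance. Second, for $p<\infty$ and dense matrices with strong cancellation of signs, step sizes admissible for $D$ can be better than those admissible for $A$. Matching them outside the cases of Remark \ref{signs} is left open.

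\end{document}
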